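# Sharp Square-Root Regret for Shortest Path and Backpressure Routing in Congested Networks at Intermediate Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a source that learns unknown path costs in a multihop backpressure network. Following Amar and Cohen, we measure regret against a genie that sees the same queues and minimizes $K$ times the mean path cost plus the queue length. Their bound on this regret is logarithmic in the horizon $n$. We determine the optimal regret, including its constant, for horizons between $K$ and $K^2$.

The model has one learning flow, a fixed entry queue for each path, and one immediate cost sample per selection. Suppose that costs are Bernoulli and $K\ll n\ll K^2$. On average over any fixed set of cost vectors of positive measure, every policy has regret at least $(2W-o(1))K\sqrt n$. The constant $W$ is explicit, and is positive whenever the optimal flow uses more than one path. If also $K\le n/\ln^8 n$, Thompson sampling attains this constant at every cost vector with a unique optimal traffic split. In that regime, the Queue UCB rule can lose an arbitrarily large constant factor, and its natural rescaling can lose a factor of order $\sqrt{\ln n}$.

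## I. Introduction

When the cheapest route of a wireless network cannot carry all the traffic, a source must weigh path costs against congestion. A standard rule selects the path that minimizes $K$ times its mean cost plus the length of its queue. A large $K$ brings the routing cost close to the optimum, at the price of longer queues. When the link statistics are unknown, the mean costs must be learned while the rule is running.

Amar and Cohen [1] formulated this learning problem with a distinctive benchmark: in each slot, a genie applies the rule with the true means to the learner's own queues. We ask how small this regret can be. Congestion makes the question different from an ordinary bandit problem. The queues grow until all paths in use are nearly tied, so even well-separated mean costs produce nearly indistinguishable choices.

### A. Backpressure Routing with Known Costs

Backpressure scheduling is due to Tassiulas and Ephremides [2]. Ying et al. [3] combined it with a preference for short paths, and the drift-plus-penalty method [4] treats general costs. Huang and Neely [5] showed that the backlog under such rules is attracted to $K$ times an optimal Lagrange multiplier. We build on this picture. With unknown costs, the backlog acts as a statistical estimator of the multiplier, and the regret is its estimation loss.

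### B. Online Learning with Unknown Costs

Without queues, shortest paths can be learned with logarithmic regret [6], [7]. The classical square-root lower bound for bandits [8] uses means that approach each other as the horizon grows.

For the queue-aware genie, [1] proposes the Queue UCB (QUCB) rule and states an $O(\ln n)$ bound whose constants involve the mean queue lengths. It gives no lower bound. Chadaga and Modiano [9] obtain $O(\sqrt n\log n)$ for a different regret, based on total cost and terminal backlog.

Two recent upper bounds are close to our setting. Wu, Kher and Smyth [10] combine Thompson sampling with virtual queues, and bound its queue-adjusted Bayesian regret by treating the queues as adversarial contexts. Abe, Ariu and Wang [11] prove an $O(\sqrt n)$ cumulative duality gap for Thompson sampling in zero-sum games with a unique equilibrium. We know of no earlier sharp constant for the regret of [1], nor of a lower bound for it that holds at typical cost vectors.

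### C. Main Results

We consider one learning flow in a backpressure network that can support it. Entry queues are fixed, feedback is immediate, and the network's service carries no information about the costs (Section II).

First, we prove a lower bound for Bernoulli costs and $K\ll n\ll K^2$. On average over any set of cost vectors of positive measure, every policy has regret at least $(2W-o(1))K\sqrt n$. The constant $W$ depends on the network only through the optimal traffic split. Consequently, for large $K$, the average regret over congested instances is $\Omega(K^2)$ by time $K^2$. Any logarithmic guarantee must absorb this amount in its constants.

Second, we show that the lower bound is exact when also $K\le n/\ln^8n$. Thompson sampling attains it whenever the optimal split is unique, without knowing the horizon, the arrival rate or the capacities. In the same regime, we bound from below the additional loss of QUCB for Bernoulli costs.

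Third, we show that the range $K\ll n\ll K^2$ cannot be widened by more than logarithmic factors at typical cost vectors.

### D. Organization

Section II gives the model, and Section III describes the algorithm. Section IV states the results, and Section V evaluates them for two paths. Section VI concludes. All proofs are in the Appendix.

## II. System Model and Problem Statement

A source chooses among $L\ge2$ paths, such as the barycentric spanner used in [1]. Path $p$ has an unknown mean cost $\mu_p\in(0,1)$ and is entered through a known queue $m(p)$. The vector $Q(t)\in\mathbb Z_+^J$ lists all queues in the network, and $a_p$ is the unit vector of queue $m(p)$. In slot $t$ the source selects a path $p_t$ for its $A(t)$ new packets, and

$$Q(t+1)=Q(t)+A(t)a_{p_t}-D(t),\qquad Q(1)=0. \tag{1}$$

Here $D(t)$ is the net outflow caused by link transmissions and cross traffic. Let $\mathcal F_t$ be the history before slot $t$. We make three assumptions.

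**(A1) Feedback.** The $s$th selection of $p$ reveals the $s$th term of an i.i.d. sequence in $[0,1]$ with mean $\mu_p$. The $L$ sequences are independent. The history is a function of the revealed samples and of independent external randomness, such as arrivals, channel states and the policy's coins. Neither this function nor the law of the external randomness depends on $\mu$.

**(A2) Backpressure.** There are fixed constants $\lambda,B>0$ and a fixed polytope $\Gamma\subset\mathbb R^J$ with the following property. Conditionally on $\mathcal F_t$ and $p_t$, we have $\mathbb EA(t)=\lambda$ and $\mathbb E[A(t)^2+\|D(t)\|^2]\le B$. Moreover, the conditional mean $d_t$ of $D(t)/\lambda$ satisfies

$$d_t\in\Gamma,\qquad \langle d_t,Q(t)\rangle\ge h(Q(t))-B,\qquad\text{where } h(u)\triangleq\max_{y\in\Gamma}\langle y,u\rangle .$$

**(A3) Feasibility.** The set $\mathcal X$ of probability vectors $x$ with $\sum_px_pa_p\in\Gamma$ is nonempty.

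Assumption (A2) is the usual property of max-weight scheduling. It holds with finitely many i.i.d. channel states, finite down-closed sets of transmission vectors, and i.i.d. traffic of finite variance. In that case $\lambda\Gamma$ is the set of achievable mean net outflows. A scheduled transfer can lack packets only at a queue of bounded length, so only a bounded weight is lost. Topology and interference constraints are arbitrary.

For a parameter $K\ge1$, the regret is

$$R_n(\mu)=\mathbb E\sum_{t=1}^n\Big[K\mu_{p_t}+Q_{m(p_t)}(t)-\min_p\big(K\mu_p+Q_{m(p)}(t)\big)\Big]. \tag{2}$$

This is the benchmark of [1], in the mean-cost form used in its analysis. We idealize the protocol of [1] in three ways:

- There, the entry queue is the quantized cost of the path. Here that level is given.
- A selection immediately yields one sample of the selected path, and nothing else.
- Scheduling does not depend on unobserved costs, and other flows appear only as cross traffic.

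We call $\mu$ *regular* if $\langle\mu,x\rangle$ has a unique minimizer $x=x(\mu)$ over $\mathcal X$. Since $\mathcal X$ is a polytope, almost every $\mu$ is regular. Write $I=\{p:x_p>0\}$. A regular $\mu$ is *congested* if $|I|\ge2$.

## III. The Queue Thompson Sampling (QTS) Algorithm

The policy that attains our lower bound is Thompson sampling [12] with the queue lengths added. The rule itself is not new (see, e.g., [10]), and its rounding step is from [13]. Let $T_p(t)$ be the number of selections of $p$ before slot $t$, and let $S_p(t)$ be the sum of their rounded costs.

> **Algorithm 1: QTS.** In each slot $t$:
>
> **Step 1.** Independently for each $p$, draw $\theta_p(t)\sim\mathrm{Beta}\big(1+S_p(t),\,1+T_p(t)-S_p(t)\big)$.
>
> **Step 2.** Select $p_t=\arg\min_p\big(K\theta_p(t)+Q_{m(p)}(t)\big)$.
>
> **Step 3.** Observe the cost $c$. Round it to $1$ with probability $c$ and to $0$ otherwise, and update the counts.

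The work per slot is $O(L)$, and the scheduler is unchanged.

The intuition for optimality is as follows. Flow conservation forces every good policy to use path $p$ in a fraction $x_p$ of the slots. What a policy can still control is where the queues settle. At the best position, each path $p$ is the genie's choice with posterior probability $x_p$. Under QTS, that posterior probability equals the selection probability, so the queues drift until they reach this position.

For comparison, QUCB starts with one sample of each path and selects

$$p_t\in\arg\min_p\Big(K\bar C_p(t)+Q_{m(p)}(t)-\kappa\sqrt{2\ln t/T_p(t)}\Big). \tag{3}$$

Here $\bar C_p$ is the empirical mean cost and $T_p$ includes the initial sample. The rule in [1] has $\kappa=1$. We also consider $\kappa=K$, which puts the bonus on the scale of the costs.

## IV. Performance Analysis

For a regular $\mu$, let $Z=(Z_p)_{p\in I}$ have independent coordinates $Z_p\sim N\big(0,\mu_p(1-\mu_p)/x_p\big)$. Define

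$$\ell(v)\triangleq\sum_{p\in I}x_pv_p-\min_{p\in I}v_p,\qquad W(\mu)\triangleq\min_{b\in\mathbb R^I}\mathbb E\,\ell(Z+b). \tag{4}$$

Then $W(\mu)>0$ exactly when $\mu$ is congested. In discrete choice theory, this expression is the generalized entropy of the shares $x$ [14].

The network is fixed throughout. Limits are taken along an arbitrary sequence of pairs $(n,K)$ with

$$n/K\to\infty,\qquad K^2/n\to\infty. \tag{5}$$

**Theorem 1 (Lower bound).** *Assume Bernoulli costs and (5). For any policies, which may depend on $n$, $K$ and the network, and any measurable $U\subseteq(0,1)^L$,*

$$\liminf\int_U\frac{R_n(\mu)}{K\sqrt n}\,d\mu\ \ge\ \int_U2W(\mu)\,d\mu .$$

*In particular, $\limsup R_n(\mu)/(K\sqrt n)\ge2W(\mu)$ for almost every $\mu$.*

Exceptional points are unavoidable, since a policy that guesses $\mu$ correctly has no regret. Theorem 1 also has a consequence for fixed $K$.

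**Corollary 1.** *Assume Bernoulli costs, and let $U$ be a set of congested vectors of positive measure. There are $c,K_0>0$ such that, for all $K\ge K_0$, all $n\ge K_0K$ and every policy,*

$$\int_UR_n(\mu)\,d\mu\ge cK\min\{\sqrt n,K\}.$$

Thus a guarantee $R_n\le\alpha(K)+\beta(K)\ln n$ that holds on $U$ for all $n$ must have $\alpha(K)+2\beta(K)\ln K=\Omega(K^2)$. For example, no policy achieves $O(K\ln n)$ on $U$ uniformly in $K$.

**Theorem 2 (Optimality of QTS).** *Assume (5) and $K\le n/\ln^8n$. For every regular $\mu$ and all cost distributions on $[0,1]$ with these means,*

$$R_n^{QTS}(\mu)=\big(2W(\mu)+o(1)\big)K\sqrt n .$$

**Theorem 3 (The loss of QUCB).** *Assume Bernoulli costs, (5) and $K\le n/\ln^8n$. For every regular $\mu$, rule (3) satisfies*

$$\liminf\frac{R_n(\mu)}{K\sqrt n}\ge2\,\mathbb E\max_{p\in I}Z_p\qquad\text{if }\kappa=1,$$

$$\liminf\frac{R_n(\mu)}{K\sqrt{n\ln n}}\ge2\sqrt2\Big(\sum_{p\in I}\sqrt{x_p}-\frac1{\sqrt{\max_px_p}}\Big)\qquad\text{if }\kappa=K.$$

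The first constant is $2\mathbb E\ell(Z)$, which exceeds $2W$ unless $b=0$ is optimal in (4). The second is positive unless all paths in use have equal shares.

**Theorem 4 (Outside the range (5)).** *Fix $\mu\in(0,1)^L$. There are $c,C>0$ such that QTS satisfies the following for all $n\ge2$ and $K\ge1$.*

1. *If $\mu$ has a unique smallest coordinate and $n\le cK$, then $R_n\le CK\ln^3n$.*
2. *$R_n\le CK^2\ln^3n/\Delta_K$, where $\Delta_K$ is the smallest positive number of the form $K(\mu_p-\mu_{p'})+k$ with $k\in\mathbb Z$.*

The set of $\mu$ with $\Delta_K<\epsilon$ has measure $O(L^2\epsilon)$, uniformly in $K$. Hence, for typical costs, the square-root phase begins near $n=K$ and ends near $n=K^2$, up to logarithmic factors.

## V. A Two-Path Example

Take two parallel links with mean service rates $c_1,c_2$, where $c_1<\lambda<c_1+c_2$. Every $\mu$ with $\mu_1<\mu_2$ is congested, with $x_1=c_1/\lambda$. Put $\sigma^2=\sum_p\mu_p(1-\mu_p)/x_p$, and let $\zeta$ be the $x_1$-quantile of the standard normal law. Here $\ell(v)=x_1(v_1-v_2)^++x_2(v_2-v_1)^+$ is the quantile loss. The minimum in (4) is attained at $b_1-b_2=-\sigma\zeta$, so

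$$2W=\sqrt{2/\pi}\;\sigma e^{-\zeta^2/2},\qquad 2\,\mathbb E\max_pZ_p=\sqrt{2/\pi}\;\sigma .$$

The gap $\mu_2-\mu_1$ does not appear. The table evaluates the bounds of Theorem 3 from these formulas; it is not a simulation.

| Share $x_1$ | 0.5 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|
| $\kappa=1$: ratio to the optimum, at least | 1 | 1.25 | 2.27 | 14.9 |
| $\kappa=K$: coefficient of $K\sqrt{n\ln n}$, at least | 0 | 0.59 | 0.59 | 0.25 |

The ratio $e^{\zeta^2/2}$ in the first row is unbounded as $x_1\to1$.

## VI. Conclusion

Under (A1)–(A3), congestion imposes regret of order $K\sqrt n$ between the horizons $K$ and $K^2$, for typical Bernoulli costs. Thompson sampling attains the exact constant in this range, apart from a polylogarithmic margin at its lower end that we have not optimized. We have not determined the constants at the transitions $n\asymp K$ and $n\asymp K^2$, nor treated several flows that learn simultaneously.

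## VII. Appendix

### A. Notation and Duality

Put $q_t=Q(t)/K$ and $o_p(t)=\langle a_p,q_t\rangle$, and let

$$r_t=\mu_{p_t}+o_{p_t}(t)-\min_p\big(\mu_p+o_p(t)\big),\qquad \bar R=\sum_{t\le n}\mathbb Er_t=\frac{R_n}K,\qquad \Lambda=\bar R+K+\frac nK .$$

The cost vectors with a given unique minimizer form an open set, which we call a *cell*. Fix a regular $\mu$. Choose $\gamma\in(0,1]$ so that every $\theta$ with $\|\theta-\mu\|_\infty\le\gamma$ lies in its cell. Constants $C$ depend only on the network and on $\mu$. In Lemmas 1–3 they depend on $\mu$ only through $\gamma$, so they are uniform on compact subsets of a cell.

Define the Lipschitz functions $\phi_p(u)=\langle a_p,u\rangle-h(u)$. Since $x\in\mathcal X$,

$$\sum_px_p\phi_p(u)\le0\quad\text{for all }u. \tag{6}$$

By (A2), $\langle a_{p_t}-d_t,q_t\rangle\le\phi_{p_t}(q_t)+B/K$ and $\langle a_{p_t}-d_t,u\rangle\ge\phi_{p_t}(u)$. Expanding the square in (1) therefore gives, for $\mathcal F_t$-measurable $u$,

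$$\mathbb E\big[\|q_{t+1}-u\|^2-\|q_t-u\|^2\mid\mathcal F_t,p_t\big]\le\frac{2\lambda}K\big(\phi_{p_t}(q_t)-\phi_{p_t}(u)\big)+\frac C{K^2}. \tag{7}$$

Linear programming duality gives $\min_{x'\in\mathcal X}\langle\theta,x'\rangle=\max_u\min_p(\theta_p+\phi_p(u))$. So whenever $\|\theta-\mu\|_\infty\le\gamma$, some $u$ satisfies

$$\theta_p+\phi_p(u)\ge\langle x,\theta\rangle\quad\text{for all }p. \tag{8}$$

We use Hoffman's bound [15]: the distance from a point to the solution set of a feasible finite system of linear inequalities is at most a constant times the largest violation, and the constant depends only on the coefficient matrix. System (8) has one linear inequality for each path and each vertex of $\Gamma$, and its matrix does not involve $\theta$. In particular, we may take $\|u\|\le C$ in (8).

Let $\mathcal N=\{w\in\mathbb R^I:\|w-\mu_I\|_\infty\le\gamma\}$. For $w\in\mathcal N$ and $p\in I$, define

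$$z_p(q,w)=w_p+\phi_p(q)-\langle x,w\rangle,\qquad G(q,w)=-\min_{p\in I}z_p(q,w).$$

By (6), $\langle x,z\rangle\le0$, so $G\ge0$. By (8), the polyhedron $\mathcal Q(w)=\{u:z(u,w)\ge0\}$ is nonempty, and by (6) we have $z=0$ on it. Let $\rho$ be the distance from $q$ to $\mathcal Q(w)$. Then

$$\ell(z)\le G\le\|z\|\le C\rho,\qquad \rho\le C_1G, \tag{9}$$

where the last inequality is Hoffman's bound. The function $\ell$ is Lipschitz, positively homogeneous, and unchanged by adding a constant vector. Hence $\ell(z(q_t,w))=\ell(w+o(t))$.

### B. Three Lemmas for Arbitrary Policies

The first lemma shows that low regret determines the sample sizes.

**Lemma 1.** *For $t\le n+1$, $\mathbb E\|T(t)-tx\|\le C\Lambda$. In particular, the number $N$ of slots $t\le n$ with $p_t\notin I$ satisfies $\mathbb EN\le C\Lambda$.*

*Proof.* Put $\nu=\langle x,\mu\rangle$. By (6), $\min_p(\mu_p+\phi_p(q_s))\le\nu$, so $\phi_{p_s}(q_s)\le r_s+\nu-\mu_{p_s}$. Summing (7) with $u=0$ yields

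$$\sum_{s<t}\mathbb E(\mu_{p_s}-\nu)\le\bar R+\frac{Cn}K-\frac{\mathbb E\|Q(t)\|^2}{2\lambda K}. \tag{10}$$

Write $Q(t)=\lambda\sum_{s<t}(a_{p_s}-d_s)+\xi_t$. Here $\xi$ is a martingale with $\mathbb E\|\xi_t\|\le C\sqrt n$. Let $e$ be a signed coordinate vector of $\mathbb R^L$, and take $u$ from (8) with $\theta=\mu-\gamma e$. Then

$$\gamma\langle e,T(t)-(t-1)x\rangle\overset{(a)}\le\sum_{s<t}\big(\mu_{p_s}-\nu+\phi_{p_s}(u)\big)\overset{(b)}\le\sum_{s<t}(\mu_{p_s}-\nu)+C\|Q(t)\|+C\|\xi_t\| .$$

Step (a) sums (8) over the selected paths. Step (b) uses $\phi_{p_s}(u)\le\langle a_{p_s}-d_s,u\rangle$ and $\|u\|\le C$. Now maximize over $e$, take expectations and insert (10). The claim follows from $Cy-y^2/(2\lambda K)\le C^2\lambda K/2$ and $\sqrt n\le K+n/K$. ∎

The second lemma compares the queues with a moving target. Let $w_t\in\mathcal N$ be $\mathcal F_t$-measurable, and put $V=\mathbb E\sum_{t\le n}\|w_{t+1}-w_t\|$. Write $z(t),G_t,\rho_t$ for the values at $(q_t,w_t)$, and set $z_p(t)=0$ for $p\notin I$. For $\delta>0$, let $\omega_t=\delta/\sqrt{\delta^2+\rho_t^2}$. By (9),

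$$\omega_t\|z(t)\|\le C\delta,\qquad \frac1{1+C_1G_t/\delta}\le\omega_t\le1. \tag{11}$$

**Lemma 2.** $\displaystyle-\sum_{t\le n}\mathbb E[\omega_tz_{p_t}(t)]\le C\delta(KV+\Lambda)+Cn/K.$

*Proof.* Let $H_t=\sqrt{\delta^2+\rho_t^2}$, and let $u_t$ be the point of $\mathcal Q(w_t)$ nearest to $q_t$. We have $G(u_t,w_{t+1})\le2\|w_{t+1}-w_t\|$. So (9) gives $\rho_{t+1}\le\|q_{t+1}-u_t\|+C\|w_{t+1}-w_t\|$. By concavity of the square root,

$$H_{t+1}\le H_t+\frac{\|q_{t+1}-u_t\|^2-\|q_t-u_t\|^2}{2H_t}+C\|w_{t+1}-w_t\| .$$

Apply (7), multiply by $K\delta/\lambda$, and sum. Since $H_t\ge\delta$ and $H_1-H_{n+1}\le\rho_1\le C$,

$$\sum_{t\le n}\mathbb E\big[\omega_t\big(\phi_{p_t}(u_t)-\phi_{p_t}(q_t)\big)\big]\le CK\delta(1+V)+Cn/K .$$

If $p_t\in I$, the difference on the left equals $-z_{p_t}(t)$, because $z(u_t,w_t)=0$. If $p_t\notin I$, the weighted difference has absolute value at most $C\omega_t\rho_t\le C\delta$. Lemma 1 bounds the expected number of such slots. ∎

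The third lemma bounds the regret from below by an estimation loss. For $M>0$ and $y\ge0$, let $f_M(y)=y/(1+y/M)$. This function is increasing, 1-Lipschitz and at most $M$. It increases to $y$ as $M\to\infty$.

**Lemma 3.** *For all $\varepsilon,M>0$,*

$$\frac1n\sum_{t\le n}\mathbb Ef_M\Big(\frac{\ell(\mu+o(t))}\varepsilon\Big)\le\frac{\bar R}{n\varepsilon}+\frac{CM\Lambda}n+\frac C{K\varepsilon}.$$

*Proof.* Take $w_t=\mu_I$ and $\delta=C_1M\varepsilon$. If $p_t\in I$, then $r_t\ge z_{p_t}(t)+G_t$. Together with (9) and (11), this gives, in every slot,

$$\varepsilon f_M\big(\ell(\mu+o(t))/\varepsilon\big)\le\omega_tG_t\le r_t-\omega_tz_{p_t}(t)+C\delta\mathbf 1\{p_t\notin I\}.$$

Sum over $t$, and apply Lemma 1 and Lemma 2 with $V=0$. ∎

### C. Proofs of Theorem 1 and Corollary 1

The statistical part follows Le Cam's Bayesian approach to almost-everywhere efficiency bounds (see [16, Ch. 8]).

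*Step 1: Reduction.* Finitely many cells cover almost all of the cube. By inner regularity, we may assume that $U$ is a compact subset of one cell. Its $x$ and $I$ stay fixed below. Pass to a subsequence that attains the lower limit, which we may assume finite. Then $\int_U\Lambda\,d\mu=o(n)$.

Draw $\mu$ uniformly from $(0,1)^L$. Lemma 3 with $\varepsilon=n^{-1/2}$ gives, for fixed $M$,

$$\int_U\frac{\bar R}{\sqrt n}\,d\mu\ge\int_0^1J_n(\tau)\,d\tau-o(1),\qquad J_n(\tau)=\mathbb E\Big[\mathbf 1_U(\mu)f_M\Big(\sqrt n\,\ell\big(\mu+o(\lceil\tau n\rceil)\big)\Big)\Big]. \tag{12}$$

*Step 2: Fixed sample sizes.* Fix $\tau\in(0,1)$ and $\epsilon>0$, and put $\tau'=(1+\epsilon)\tau$. Let $\mathcal H_n$ be generated by the external randomness, the first $\lceil\tau'nx_p\rceil$ samples of each $p\in I$, and the first $n$ samples of every other path.

Run the system with all later samples replaced by zeros, and let $\tilde o$ be the resulting value of $o(\lceil\tau n\rceil)$. By (A1), $\tilde o$ is $\mathcal H_n$-measurable. It differs from the true value only if $T_p(\lceil\tau n\rceil)>\tau'nx_p$ for some $p\in I$. By Lemma 1 and Markov's inequality, this happens together with $\mu\in U$ with probability $o(1)$. So we may use $\tilde o$ in $J_n(\tau)$.

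*Step 3: The posterior.* Given $\mathcal H_n$, the coordinates of $\mu$ are independent Beta variables. Their mean vector $\tilde\mu$ converges almost surely to $\mu$. By the normal limit of the Beta distribution, the conditional law of $\sqrt n(\mu-\tilde\mu)_I$ almost surely converges weakly to that of $Z/\sqrt{\tau'}$.

The functions $v\mapsto f_M(\ell(v+b))$ are uniformly bounded and uniformly Lipschitz, so their expectations converge uniformly in $b$. Taking $b=\sqrt n(\tilde\mu+\tilde o)_I$ shows that, almost surely,

$$\liminf\mathbb E\big[f_M(\sqrt n\,\ell(\mu+\tilde o))\mid\mathcal H_n\big]\ge W_M(\mu,\tau')\triangleq\inf_b\mathbb E_Zf_M\big(\ell(Z/\sqrt{\tau'}+b)\big).$$

Let $\psi\ge0$ be continuous on the closed cube. Replacing the weight $\psi(\mu)$ by the $\mathcal H_n$-measurable weight $\psi(\tilde\mu)$ changes a bounded expectation by $o(1)$. Conditioning and Fatou's lemma then give

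$$\liminf\mathbb E\big[\psi(\mu)f_M(\sqrt n\,\ell(\mu+\tilde o))\big]\ge\int\psi(\mu)W_M(\mu,\tau')\,d\mu .$$

Since $f_M\le M$, we may approximate $\mathbf 1_U$ in $L^1$ by such $\psi$. Hence $\liminf J_n(\tau)\ge\int_UW_M(\mu,\tau')\,d\mu$.

*Step 4: Removing the truncation.* We claim that $W_M(\mu,\tau')\uparrow W(\mu)/\sqrt{\tau'}$ as $M\to\infty$. The left side increases with $M$ and is at most the right side. Choose $b_M$ within $1/M$ of the infimum, with smallest coordinate $0$. If a subsequence of $b_M$ diverged, the integrand would tend to infinity pointwise, contradicting Fatou's lemma. So $b_M$ has a limit point, and Fatou's lemma proves the claim.

Apply Fatou's lemma in (12) and then let $M\to\infty$. The lower limit is at least

$$\int_UW(\mu)\,d\mu\int_0^1\frac{d\tau}{\sqrt{(1+\epsilon)\tau}} .$$

Letting $\epsilon\to0$ proves the integral bound.

If the almost-everywhere statement failed, there would be $\epsilon>0$ and a set $U$ of positive measure on which $R_n/(K\sqrt n)\le2W-\epsilon$ from one common index onward. Since $W$ is bounded, this contradicts the integral bound. ∎

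*Proof of Corollary 1.* There is $C_0$ such that every policy has $\int_UR_n\ge K\sqrt n\int_UW$ whenever $C_0K\le n\le K^2/C_0$. Otherwise, counterexamples for $C_0=1,2,\dots$ would satisfy (5) and contradict Theorem 1. For larger $n$ and sufficiently large $K$, apply this bound to the first $\lfloor K^2/C_0\rfloor$ slots and use $r_t\ge0$. ∎

### D. A Typical Slot

We record facts used for both Theorems 2 and 3. The (rounded) samples are Bernoulli. Suppose that (5) holds, $K\le n/\ln^8n$ and $\Lambda=o(n)$. In limit statements about a single slot, we take $t=\lceil\tau n\rceil$, where $\tau$ is uniform on $(0,1)$ and independent of the system. Conditioning on $\mathcal F_t$ then includes $\tau$.

By Lemma 1, $\mathbb P(p_t\notin I)\to0$ and $T(t)/t\to x$ in probability. Let $\hat\mu(t)$ be the vector of empirical means or of posterior means. Then

$$\big(\tau,\ \sqrt t\,(\mu-\hat\mu(t))_I\big)\Rightarrow(\tau,Z),\qquad Z\text{ independent of }\tau. \tag{13}$$

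Indeed, by Kolmogorov's maximal inequality, the centered sums of the first $T_p(t)$ and the first $\lfloor x_pt\rfloor$ samples differ by $o_P(\sqrt t)$. The latter sums are independent across paths and obey the central limit theorem.

For a target with $V=O(\ln n)$, Lemma 2 and (11) with $\delta=n^{-1/2}$ give

$$\limsup\mathbb E\big[-\sqrt n\,\omega_tz_{p_t}(t)\big]\le0,\qquad \sqrt n\,\omega_t\|z(t)\|\le C. \tag{14}$$

The second bound lets us ignore events of vanishing probability in the first.

### E. Proof of Theorem 2

We first prove a rough bound that does not require regularity. Let $g_t$ be the genie's path, with a fixed rule for ties. Define

$$E_{t,j}=\Big\{\min_{p\ne j}\big(\theta_p(t)+o_p(t)\big)>\mu_j+o_j(t)\Big\}.$$

Let $Y_{j,s}$ count the slots $t\le n$ in which $T_j(t)=s$ and $E_{t,j}$ occurs. The selection rule implies

$$r_t\le|\theta_{p_t}-\mu_{p_t}|+|\theta_{g_t}-\mu_{g_t}|\,\mathbf 1\{E_{t,g_t}\}\le2. \tag{15}$$

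Indeed, $\theta_{p_t}+o_{p_t}\le\theta_{g_t}+o_{g_t}$ always holds, and $\theta_{p_t}+o_{p_t}\le\mu_{g_t}+o_{g_t}$ holds when $E_{t,g_t}$ fails.

**Lemma 4.** *For every $\mu\in(0,1)^L$, $n\ge2$ and $K\ge1$, QTS satisfies $\mathbb EY_{j,s}\le C\ln n$ and $\mathbb E\sum_{t\le n}r_t^2\le C\ln^3n$.*

*Proof.* We adapt the comparison of Agrawal and Goyal [17]. Let $S$ be the sum of the first $s$ samples of $j$. The corresponding posterior distribution function at $y$ is $\mathbb P(\mathrm{Bin}(s+1,y)\ge S+1\mid S)$. Its value $\pi$ at $y=\mu_j$ is at least $\mu_j\mathbb P(\mathrm{Bin}(s,\mu_j)\ge S\mid S)$. The last probability is a $p$-value, so $\mathbb P(\pi\le v)\le v/\mu_j$ for all $v>0$.

Given $\mathcal F_t$, the draw $\theta_j$ is independent of $E_{t,j}$. If $E_{t,j}$ occurs and $\theta_j\le\mu_j$, then $p_t=j$. Thus, when $T_j(t)=s$,

$$\pi\,\mathbb P(E_{t,j}\mid\mathcal F_t)\le\mathbb P(p_t=j\mid\mathcal F_t).$$

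At most one slot has both $T_j(t)=s$ and $p_t=j$. Use this when $\pi\ge1/n$, and use $Y_{j,s}\le n$ otherwise. We obtain

$$\mathbb EY_{j,s}\le\mathbb E\min(n,1/\pi)\le1+(\ln n)/\mu_j .$$

Next, put $\beta_s=C\sqrt{\ln n/(s+1)}$. Apply Hoeffding's inequality to the sample sums and to the binomial formula for the posterior. A union bound shows that, with probability at least $1-C/n$, we have $|\theta_p(t)-\mu_p|\le\beta_{T_p(t)}$ for all $p$ and all $t\le n$. By (15),

$$\mathbb E\sum_{t\le n}r_t^2\le C+2\sum_j\sum_{s<n}\beta_s^2(1+\mathbb EY_{j,s})\le C\ln^3n .\qquad∎$$

Now assume the hypotheses of Theorem 2. By Cauchy–Schwarz, $\bar R\le C\sqrt{n\ln^3n}$. Hence $\Lambda=O(n/\ln^8n)$, and Subsection D applies. Let $\hat\mu_p=(S_p+1)/(T_p+2)$.

*Step 1: Uniform integrability.* Call slot $t$ *bad* if one of the following holds:

- (a) $p_t\notin I$;
- (b) $T_p(t)<x_pt/2$ for some $p\in I$;
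- (c) $E_{t,j}$ occurs for some $j\notin I$.

By Lemma 1 and Markov's inequality, the expected number of slots of type (a) or (b) is $O(\Lambda\ln n)$. For any $s_0$, the number of slots of type (c) is at most $\sum_{j\notin I}\sum_{s\le s_0}Y_{j,s}+n\mathbf 1\{N>s_0\}$. With $s_0=n/\ln^{9/2}n$, its expectation is $O(n/\ln^{7/2}n)$. By Cauchy–Schwarz and Lemma 4, bad slots contribute $O(\sqrt n/\ln^{1/4}n)$ to $\bar R$.

In a good slot, (15) gives $r_t\le2\max_{p\in I}|\theta_p-\mu_p|$. On the event $T_p(t)\ge x_pt/2$,

$$\mathbb E[(\theta_p-\mu_p)^2\mid\mathcal F_t]\le C\big(S_p(t)-\mu_pT_p(t)\big)^2/t^2+C/t .$$

Doob's inequality bounds the mean of the squared term by $Ct$. Hence $\mathbb E[r_t^2;\text{good}]\le C/t$ for each fixed $t$. At the random slot,

$$\mathbb E[(\sqrt n\,r_t)^{3/2};\text{good}]\le\frac Cn\sum_{s\le n}(n/s)^{3/4}\le C .$$

So $\sqrt n\,r_t\mathbf 1\{\text{good}\}$ is uniformly integrable. The random slot is good with probability tending to one, and $\bar R/\sqrt n=\mathbb E[\sqrt n\,r_t]$. It remains to show that $\sqrt n\,r_t$ has a limit law with mean $2W$.

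*Step 2: The Gaussian problem.* Let $\Psi(b)=\mathbb E\ell(Z+b)$, and let $\Pi_p(b)$ be the probability that $p$ minimizes $Z_p+b_p$ over $I$. The function $\Psi$ is convex and continuously differentiable, with gradient $x-\Pi$. By Jensen's inequality,

$$\Psi(b)\ge\ell(b)\ge\big(\min_{p\in I}x_p\big)(\max b-\min b).$$

So a minimizer $b^*$ exists, and $\Pi(b^*)=x$. Since $Z$ has a positive density, $\Psi$ is strictly convex along every nonconstant direction.

On the half-space $\langle x,y\rangle\le0$, define

$$\chi(y)=-\langle\Pi(b^*+y),y\rangle=\langle\nabla\Psi(b^*+y),y\rangle-\langle x,y\rangle .$$

Both $\langle\nabla\Psi(b^*+y),y\rangle$ and $-\langle x,y\rangle$ are nonnegative. The first is positive for nonconstant $y$, and the second is positive for constant $y\ne0$. Convexity also gives $\chi(sy)\ge s\chi(y)$ for $s\ge1$. By continuity and compactness, for every $\epsilon>0$ there is $c_\epsilon>0$ such that, on this half-space,

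$$\chi(y)\ge c_\epsilon\|y\|\quad\text{whenever }\|y\|\ge\epsilon. \tag{16}$$

*Step 3: The queues settle at $b^*$.* Let $w_t$ be the projection of $\hat\mu_I(t)-b^*/\sqrt t$ onto $\mathcal N$. The $s$th sample moves a posterior mean by at most $1/s$, so $V=O(\ln n)$. At the random slot, the projection is inactive with probability tending to one. Put $y=\sqrt t\,z(t)$. When the projection is inactive, the following hold on $I$, up to adding a constant vector:

$$\sqrt t(\theta+o)=\sqrt t(\theta-\hat\mu)+b^*+y,\qquad \sqrt t(\mu+o)=\sqrt t(\mu-\hat\mu)+b^*+y. \tag{17}$$

Given $\mathcal F_t$, the coordinates $\sqrt t(\theta_p-\hat\mu_p)$, $p\in I$, are independent. Their distribution functions converge uniformly to those of $Z_p$, in probability. The event that a given path is the minimizer is a half-line in each single coordinate. Replacing one coordinate at a time therefore shows that the probabilities of these events converge uniformly over all shifts. Since also $\mathbb P(p_t\notin I)\to0$,

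$$\mathbb P(p_t=p\mid\mathcal F_t)=\Pi_p(b^*+y)+o_P(1),\qquad p\in I. \tag{18}$$

Inserting (18) in (14) gives $\mathbb E[\sqrt{n/t}\,\omega_t\chi(y)]\to0$. By (9) and (11), $\sqrt{n/t}\,\omega_t\ge1/(1+C_1\|y\|)$. Hence (16) implies that $y\to0$ in probability.

It follows from (18) that $\mathbb P(p_t=p\mid\mathcal F_t)\to x_p$ in probability. With (13),

$$\big(\tau,\sqrt t(\mu-\hat\mu)_I,p_t\big)\Rightarrow(\tau,Z,P), \tag{19}$$

where the three limits are independent and $P$ has law $x$.

*Step 4: The genie also selects from $I$.* Suppose that $g_t=j\notin I$ and that $\theta_p>\mu_p$ for all $p\in I$. If $p_t\in I$, then $\theta_{p_t}+o_{p_t}>\mu_{p_t}+o_{p_t}\ge\mu_j+o_j$, so $E_{t,j}$ occurs. Thus the slot is bad whether or not $p_t\in I$.

Let $\eta=\mathbb P(\theta_p>\mu_p\text{ for all }p\in I\mid\mathcal F_t)$. Since $g_t$ is $\mathcal F_t$-measurable, for every $\epsilon>0$,

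$$\mathbb P(g_t\notin I)\le\mathbb P(\eta<\epsilon)+\mathbb P(\text{bad})/\epsilon .$$

By (13) and the normal limit of the posterior, $\eta$ converges in law to a product of independent uniform variables, which is almost surely positive. Therefore $\mathbb P(g_t\notin I)\to0$.

Combining this with (17) and (19),

$$\sqrt n\,r_t\Rightarrow\tau^{-1/2}\Big(Z_P+b_P^*-\min_{p\in I}(Z_p+b_p^*)\Big).$$

The mean of this limit is $\mathbb E[\tau^{-1/2}]\,\Psi(b^*)=2W$. ∎

### F. Proof of Theorem 3

Pass to a subsequence that attains the lower limit, which we may assume finite. Then $\Lambda=o(n)$, and Subsection D applies. The initial samples change each count by one and affect none of the limits.

Put $\theta_p(t)=\bar C_p(t)-(\kappa/K)\sqrt{2\ln t/T_p(t)}$, and let $w_t$ be the projection of $\theta_I(t)$ onto $\mathcal N$. Each empirical mean has total variation $O(\ln n)$. Each bonus is a product of two monotone factors and has total variation $O(\sqrt{\ln n})$. Thus $V=O(\ln n)$.

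With probability tending to one, $w_t=\theta_I(t)$ and $p_t\in I$. On this event, rule (3) gives $z_{p_t}(t)=-G_t$. By (14), $\mathbb E[\sqrt n\,\omega_tG_t]\to0$. By (11), $\sqrt n\,G_t\to0$ in probability, and (9) then gives $\sqrt n\|z(t)\|\to0$ in probability. Consequently,

$$\ell(\mu+o(t))=\ell(\mu-\theta(t))+o_P(n^{-1/2}).$$

If $\kappa=1$, take $\varepsilon=n^{-1/2}$. The bonus is $o_P(\varepsilon)$, so (13) gives $\ell(\mu+o(t))/\varepsilon\Rightarrow\ell(Z)/\sqrt\tau$. This limit has mean $2\mathbb E\max_{p\in I}Z_p$.

If $\kappa=K$, take $\varepsilon=\sqrt{(\ln n)/n}$. Then $(\mu_p-\theta_p(t))/\varepsilon\to\sqrt{2/(\tau x_p)}$ in probability for $p\in I$. Hence

$$\frac{\ell(\mu+o(t))}\varepsilon\to\sqrt{\frac2\tau}\Big(\sum_{p\in I}\sqrt{x_p}-\frac1{\sqrt{\max_px_p}}\Big)\quad\text{in probability.}$$

In both cases, apply Lemma 3 for fixed $M$, pass to the limit, and let $M\to\infty$. ∎

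### G. Proof of Theorem 4

For the first part, let $\Delta>0$ be the gap between the two smallest means. By (A2) and Chebyshev's inequality for martingales, $\sum_{t\le n}(A(t)+\|D(t)\|)\le Cn$ with probability at least $1-C/n$. On this event $|o_p(t)|\le Cn/K\le\Delta/4$, provided that $c$ is small. Then each $r_t$ is either $0$ or at least $\Delta/2$, so $r_t\le2r_t^2/\Delta$. Off this event, use $r_t\le2$ from (15). Lemma 4 gives $\bar R\le C\ln^3n$.

For the second part, the queues are integers, so $Kr_t$ is either $0$ or at least $\Delta_K$. Hence $Kr_t\le K^2r_t^2/\Delta_K$, and Lemma 4 completes the proof. ∎
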